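# A Short Proof of the Strictest Effective Regulation Theorem for Competing Social Media Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract—** A platform that limits misinformation may drive a news source, with part of its audience, to an unregulated rival. Sasaki and Langbort determined the strictest limit that avoids this outcome, for finite networks and for acyclic networks on which the incumbent offers the better social interaction. This article gives a short, self-contained proof. For networks with finite degrees, it needs only that the source's utility on the rival platform be bounded, which we verify in both of their cases. One further argument, which computes no equilibrium, yields their sufficient conditions for a complete ban on misinformation. These cover lines, star chains, regular trees and, under their mean-degree description of the first mover, stochastic block models. The condition for finite star chains needs a correction at the last hub, which we supply.

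## I. Introduction

A community removed from one social media platform can reassemble on another [1]. A moderation rule therefore works only if those subject to it prefer compliance to departure, and that preference depends on how many others would follow them.

Sasaki and Langbort [2], building on [3], modeled this situation as a game among a dominant platform, a news source, and networked users. Their main result [2, Prop. 2] says when effective regulation exists and identifies the strictest one. It rests on a convergence theorem for user migration [2, Prop. 1], proved through two inductive lemmata. They then solve the source's problem on several network families to find when all misinformation can be banned. Our aim is to reach these results with less work.

The model belongs to the literature on Bayesian persuasion [4]. Its trade-off between bias and audience size appears in [5] and [6], and a different model of moderation under competition is studied in [7]. Monotone iteration of best responses is classical [8] and standard in network contagion [9], [10]. It is also the idea behind [2, Lemma 1]. From [2] we keep the payoff comparison for a first mover and the final comparison of the source's two utilities. We know of no proof of these results other than those in [2] and [3].

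The present argument is simpler in three respects.

1. The induction matching each user's switching time with its distance from the source [2, Lemma 2] is replaced by one observation: in an acyclic graph, a vertex outside a connected set has at most one neighbor in it.
2. The main result is separated from the shape of the network. Acyclicity is needed only to show that one utility is finite.
3. The network-specific conditions follow from a single argument about a running total. We never locate the last migrating user or optimize the source's strategy on the rival platform.

Section II presents the model and proves convergence. Section III proves the main result and the general condition for a complete ban. Section IV reviews our conventions, and Sections V and VI treat particular networks and heterogeneous users.

## II. Model

### A. News Information from the Sender

A sender and a countable set of users each choose a platform $\mathbf P\in\{\mathbf A,\mathbf B\}$. The state $w\in\{0,1\}$ equals 1 with probability $\mu>0$. The sender commits to a *deceitfulness* $\beta\in[0,1]$. Its signal $s\in\{0,1\}$ equals 1 surely when $w=1$, and with probability $\beta$ when $w=0$. We write

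$$x=\Pr(s=1)=\mu+(1-\mu)\beta .$$

User $i$ makes an estimate $a_i\in\{0,1\}$. It earns $c_i$ if $a_i=w=0$, earns $1-c_i$ if $a_i=w=1$, and earns nothing otherwise, where $\mu<c_i<1/2$. Users are *homogeneous* if all $c_i$ equal a common $c$.

This payoff equals $c_i(1-w)+a_i(w-c_i)$. Without a signal, or after $s=0$, the best estimate is 0. Following the signal adds $\mathbb E[s(w-c_i)]=\mu-c_ix$ to the payoff of always estimating 0. So user $i$ *trusts* the sender when $c_ix\le\mu$, and receiving the signal is worth

$$(\mu-c_ix)_+=\max\{\mu-c_ix,\,0\}.$$

For homogeneous users, trust means $\beta\le\beta':=\frac{\mu(1-c)}{(1-\mu)c}$, and $0<\beta'<1$.

Let $p_{i\mathbf P}$ be the probability that user $i$ receives the signal when both it and the sender are on $\mathbf P$. The sender's utility is the expected number of estimates equal to 1:

$$U_{\mathbf P}(\beta)=x\sum_{i\text{ on }\mathbf P,\ c_ix\le\mu}p_{i\mathbf P}. \tag{1}$$

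### B. Social Interaction and Platform Adoption

The sender and the users form an undirected friendship graph with finite, positive degrees. Fix $0<p<1$ and $0<\kappa\le1$. Then $p_{i\mathbf P}=\kappa p^k$ if a shortest path from the sender to $i$ within $\mathbf P$ has $k$ intermediate users, and $p_{i\mathbf P}=0$ if there is no such path. User $i$ also earns $b_{\mathbf P}\ge0$ from each of its $N_{i\mathbf P}$ friends on its platform $\mathbf P$.

All users start on $\mathbf A$. After the sender has chosen, they repeatedly and simultaneously play best responses, breaking ties toward the sender's platform.

If the sender chooses $\mathbf A$, nobody moves. From now on $p_{i\mathbf A}$ refers to this situation, and

$$R=\sum_i p_{i\mathbf A}\in(0,\infty].$$

Removing users cannot shorten a path, so $p_{i\mathbf B}\le p_{i\mathbf A}$ always holds.

Suppose the sender chooses $\mathbf B$. If $X$ is the set of users currently there, user $i$'s gain from choosing $\mathbf B$ over $\mathbf A$ is

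$$\Delta_i(X)=b_{\mathbf B}N_{i\mathbf B}-b_{\mathbf A}N_{i\mathbf A}+p_{i\mathbf B}\,(\mu-c_ix)_+ . \tag{2}$$

The adoption process is $X_0=\emptyset$, $X_{t+1}=\{i:\Delta_i(X_t)\ge0\}$. We evaluate $U_{\mathbf B}$ at its limit and put $U^*_{\mathbf B}=\sup_\beta U_{\mathbf B}(\beta)$.

**Proposition 1.** *The sets $X_t$ increase to an equilibrium. Suppose in addition that*

1. *the network is acyclic and, for some $r\ge1$ with $rb_{\mathbf A}>b_{\mathbf B}$, every user has degree 1 or degree at least $r+1$; or*
2. *the network is finite.*

*Then the process stops after finitely many rounds, and $U^*_{\mathbf B}<\infty$.*

With $r=1$ the degree requirement is vacuous, and these are the two conditions of [2, Prop. 1].

*Proof.* Each term of (2) is nondecreasing in $X$. Hence $X_0\subseteq X_1$ propagates to $X_t\subseteq X_{t+1}$. Let $X_\infty=\bigcup_tX_t$. The value $\Delta_i(X_\infty)$ is determined by finitely many friends and one shortest path, if there is one, so it equals $\Delta_i(X_t)$ for large $t$. Thus $i\in X_\infty$ exactly when $\Delta_i(X_\infty)\ge0$, and $X_\infty$ is an equilibrium.

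For the remaining claims it suffices to confine all movers to a finite set independent of $\beta$. This is immediate under condition 2.

Under condition 1 we have $b_{\mathbf A}>0$, so a user with no friend on $\mathbf B$ does not move. The actors on $\mathbf B$ therefore always form a connected set. A newcomer has exactly one friend in that set, since two would close a cycle. By (2), every mover satisfies

$$(\deg i-1)\,b_{\mathbf A}-b_{\mathbf B}\le p_{i\mathbf A}\,(\mu-c_ix)_+ . \tag{3}$$

A mover of degree greater than 1 thus has $p_{i\mathbf A}\ge(rb_{\mathbf A}-b_{\mathbf B})/\mu>0$, which bounds its distance from the sender. A mover of degree 1 is adjacent to such a mover or to the sender. All movers therefore lie in a fixed ball, and this ball is finite. ∎

The derivation of (3) used only acyclicity and $b_{\mathbf A}>0$. We reuse it in Section V.

## III. Strictest Effective Regulation

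Platform $\mathbf A$ now requires $\beta\le\rho$ for some $\rho\in[0,1]$, while $\mathbf B$ imposes no limit. The sender leaves $\mathbf A$ only for a strictly higher utility.

**Definition 1** ([2]). A regulation $\rho$ is *effective* if the sender remains on $\mathbf A$ and is less deceitful than it would be without regulation. The least effective $\rho$ is denoted by $\rho_{SE}$.

The following is the main result of [2].

**Proposition 2.** *Let users be homogeneous and let $U^*_{\mathbf B}<\infty$, as is the case under either condition of Proposition 1. Put*

$$\rho^\circ=\frac1{1-\mu}\left(\frac{U^*_{\mathbf B}}{R}-\mu\right), \tag{4}$$

*where $U^*_{\mathbf B}/\infty=0$.*

- *If $U_{\mathbf A}(\beta')\le U^*_{\mathbf B}$, no regulation is effective.*
- *If $U_{\mathbf A}(0)>U^*_{\mathbf B}$, every $\rho<\beta'$ is effective, and $\rho_{SE}=0$.*
- *If $U_{\mathbf A}(0)\le U^*_{\mathbf B}<U_{\mathbf A}(\beta')$, then $\rho_{SE}=\rho^\circ$.*

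*Proof.* By (1), $U_{\mathbf A}(\beta)$ equals $(\mu+(1-\mu)\beta)R$ up to $\beta'$ and vanishes beyond it. On $\mathbf A$ the sender therefore chooses $\min\{\rho,\beta'\}$. So $\rho$ is effective exactly when $\rho<\beta'$ and $(\mu+(1-\mu)\rho)R\ge U^*_{\mathbf B}$, that is, when $\rho^\circ\le\rho<\beta'$. The three cases are $\rho^\circ\ge\beta'$, $\rho^\circ<0$, and $0\le\rho^\circ<\beta'$. ∎

This completes the proof of the main result. Since $U^*_{\mathbf B}\le R$, it also applies to infinite networks with cycles whenever $R<\infty$.

We next give a condition for $\rho_{SE}=0$ that does not require knowing $U^*_{\mathbf B}$. Partition the users into a finite or infinite sequence of blocks $C_J$, with $c_i=c_J$ on $C_J$. Let

$$R_J=\sum_{i\in C_J}p_{i\mathbf A},\qquad W_J=\sum_{L\le J}R_L ,$$

and assume that each $W_J$ is positive.

**Proposition 3.** *Let $R<\infty$. Suppose there are numbers $\delta_J\in\mathbb R$ and $q_J>0$ such that, for every $\beta$, a member of $C_J$ moves to $\mathbf B$ only if*

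$$\delta_J\le q_J(\mu-c_Jx)_+ . \tag{5}$$

*Then $\rho_{SE}=0$ provided that*

$$\delta_J\ge\mu q_J\left(1-c_J\frac{R}{W_J}\right)\quad\text{for all }J. \tag{6}$$

*Proof.* Everyone trusts the sender when $x\le2\mu$. Hence $U_{\mathbf A}(0)=\mu R$, and an unregulated sender would not choose $\beta=0$. It remains to show that $U_{\mathbf B}(\beta)\le\mu R$ for every $\beta$.

Suppose this fails. Add up (1) block by block, and let $J$ be the block at which the running total first exceeds $\mu R$. Then $xW_J>\mu R$, because $p_{i\mathbf B}\le p_{i\mathbf A}$. Block $J$ makes a positive contribution, so one of its members has moved and trusts the sender. By (5),

$$\delta_J\le q_J(\mu-c_Jx)<\mu q_J\left(1-c_J\frac R{W_J}\right),$$

which contradicts (6). ∎

## IV. Discussion of Model Assumptions

### A. Conventions

Our tie-breaking rules are those used in the calculations of [2]. When $R=\infty$, all trusted values of $\beta$ give infinite utility on $\mathbf A$, and we let the sender take the largest one allowed.

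The factor $\kappa$ accommodates both normalizations in [2], which has $\kappa=p$ in its general model and $\kappa=1$ in its acyclic examples. On finite networks, the proofs above also allow $p=1$.

### B. Degrees

Users need finite degrees for their social payoffs to be finite. Isolated users affect nobody and may be deleted.

The sender's degree was used only to make a ball finite. If that degree is infinite, condition 1 still bounds the distance of all movers. The process still stops, because a user's gain stays constant once it has a friend on $\mathbf B$, so it moves at the next round or never. The proof of Proposition 2 is unaffected. The only situation left out is that of infinite utility on both platforms, where the utilities give no meaningful comparison.

## V. Applications to Prototypical Networks

In this section users are homogeneous. For the three acyclic families we take $\kappa=1$ and attach the sender to user 0, so a user at distance $K$ from user 0 has $p_{i\mathbf A}=p^K$.

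Each block $C_K$ below can be entered only through its members at distance $K$, and these have a common degree $d_K+1$. Thus (3) gives (5), and for $R<\infty$ the sufficient condition (6) reads

$$d_Kb_{\mathbf A}-b_{\mathbf B}\ge\mu p^K\left(1-c\,\frac R{W_K}\right)\quad\text{for all }K. \tag{7}$$

The right side is positive once $W_K\ge R/2$. Condition (7) therefore supplies the hypothesis $b_{\mathbf A}>0$ needed for (3). Only the ratios $R/W_K$ remain to be computed.

### A. Linear Network

On the infinite line $0,1,2,\dots$, take $C_K=\{K\}$. Then $d_K=1$ and $R/W_K=1/(1-p^{K+1})$. Hence $\rho_{SE}=0$ if

$$b_{\mathbf A}-b_{\mathbf B}\ge\mu p^K-\frac{\mu cp^K}{1-p^{K+1}}\quad\text{for all }K, \tag{8}$$

which is [2, Prop. 4].

On a line of $n\ge2$ users, put the last two users in one block $C_{n-2}$. The ratio is $(1-p^n)/(1-p^{K+1})$ for $K<n-2$, and it is 1 for $K=n-2$. Now (7) is [2, Prop. 5].

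### B. Star-chain Network

Here hubs $0,1,2,\dots$ form a line, and each hub carries $r-1$ leaves. Let $C_K$ consist of hub $K$ and its leaves, so that $R_K=p^K(1+(r-1)p)$. For the infinite chain, $d_K=r$ and $R/W_K=1/(1-p^{K+1})$. This gives [2, Prop. 6].

With $n$ hubs, $R/W_K=(1-p^n)/(1-p^{K+1})$ for $K\le n-1$. We have $d_K=r$ for $K<n-1$, but $d_{n-1}=r-1$, because the last hub has no successor.

The condition in [2, Prop. 7] uses $r$ at every hub. It follows from (7) if the last hub is given one more leaf, since then every $d_K$ equals $r$ and no ratio $R/W_K$ decreases. Without that leaf it can fail, as the Appendix shows, and (7) with $d_{n-1}=r-1$ is a valid replacement.

### C. Regular Tree Network

Let each user have $r$ children, and let $C_K$ be generation $K$. Then $d_K=r$ and $R_K=(pr)^K$.

For an infinite tree with $pr<1$, the ratio is $1/(1-(pr)^{K+1})$, and (7) gives the threshold in [2, Eq. (25)]. If $pr\ge1$ and $rb_{\mathbf A}>b_{\mathbf B}$, then $R=\infty$, while $U^*_{\mathbf B}<\infty$ by Proposition 1. Proposition 2 gives $\rho_{SE}=0$, which includes [2, Prop. 8].

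For a tree with $n\ge2$ generations, merge the last two into $C_{n-2}$, whose ratio is 1. For $K<n-2$ the ratio is $(1-(pr)^n)/(1-(pr)^{K+1})$, read as $n/(K+1)$ when $pr=1$. Now (7) is [2, Prop. 9].

### D. Stochastic Block Model

Let the blocks be communities $1,\dots,M$, where community $J$ has $n_J$ users and internal edge probability $\theta_{JJ}$. In [2], the first member $\phi(J)$ of community $J$ to move has one friend on $\mathbf B$ and a given reception probability $p_{\phi(J)\mathbf B}>0$. Its number of friends on $\mathbf A$ is set to $n_J\theta_{JJ}$.

We adopt the same description. The value $n_J\theta_{JJ}$ is a mean-degree convention of [2]. For a particular sampled graph, it should be replaced by a lower bound on the actual number.

The inequality $\Delta_{\phi(J)}\ge0$ is then (5), with $\delta_J=n_J\theta_{JJ}b_{\mathbf A}-b_{\mathbf B}$ and $q_J=p_{\phi(J)\mathbf B}$. By Proposition 3, $\rho_{SE}=0$ if, for all $J$,

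$$n_J\theta_{JJ}b_{\mathbf A}-b_{\mathbf B}\ge\mu(1-c)\,p_{\phi(J)\mathbf B}-\frac{\sum_{L>J}R_L}{\sum_{L\le J}R_L}\,\mu c\,p_{\phi(J)\mathbf B}. \tag{9}$$

This is [2, Prop. 10]. Given the description of the first mover, the proof does not use the further assumptions of [2] that communities migrate whole and in a prescribed order.

## VI. Sympathizers and Non-sympathizers

A user with small $c_i$, called a sympathizer in [2], tolerates more deceit. Inequality (3) and Proposition 3 already allow this heterogeneity, including values of $\beta$ that only some users trust.

Consequently, (8) remains sufficient on the infinite line with $c_K$ in place of $c$. Under the description of Section V-D, (9) remains sufficient with $c_J$ in place of $c$. These are the two extensions in [2, Sec. VI], the second being [2, Prop. 11].

## VII. Discussion and Conclusion

Sasaki and Langbort's characterization of the strictest effective regulation follows from three facts. Best responses are monotone, a newcomer to a connected set in a forest has one friend there, and the sender's utility on the dominant platform is affine over the range in which it is trusted.

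Their conditions for a complete ban share one explanation. A profitable departure needs some block to carry the sender's total past $\mu R$. Under (6), the deceit required for this leaves the news worth too little for that block's first mover.

## Appendix: The Last Hub of a Finite Star Chain

Take two hubs with one leaf each, so $n=r=2$. Let $\mu=0.2$, $c=0.3$, $p=0.9$, $b_{\mathbf A}=0.065$, and $b_{\mathbf B}=0$. The two thresholds in [2, Prop. 7] are $0.086$ and $0.126$, and $rb_{\mathbf A}-b_{\mathbf B}=0.13$ exceeds both.

Let the sender choose $\mathbf B$ with $\beta=0.025$, so that $x=0.22$ and $\mu-cx=0.134$. Hub 0 moves because $0.134>2b_{\mathbf A}$. Hub 1 then moves because $0.9\times0.134>b_{\mathbf A}$, and each leaf follows its hub. Thus $U_{\mathbf B}(\beta)=0.22R>0.2R=U_{\mathbf A}(0)$, and $\rho=0$ is not effective.

## References

[1] M. Horta Ribeiro *et al.*, "Do platform migrations compromise content moderation? Evidence from r/The_Donald and r/Incels," arXiv:2010.10397, 2020.

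[2] S. Sasaki and C. Langbort, "Misinformation regulation in the presence of competition between social media platforms (extended version)," arXiv:2402.09639, 2024.

[3] S. Sasaki and C. Langbort, "A model of information regulation in the presence of competition between social media platforms," *IFAC-PapersOnLine* (NecSys), 2022.

[4] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, pp. 2590–2615, 2011.

[5] S. Gehlbach and K. Sonin, "Government control of the media," *Journal of Public Economics*, vol. 118, pp. 163–171, 2014.

[6] G. Egorov and K. Sonin, "Persuasion on networks," working paper, 2020.

[7] C. Dwork, C. Hays, J. Kleinberg, and M. Raghavan, "Content moderation and the formation of online communities: A theoretical framework," arXiv:2310.10573, 2023.

[8] D. M. Topkis, "Equilibrium points in nonzero-sum $n$-person submodular games," *SIAM Journal on Control and Optimization*, vol. 17, no. 6, pp. 773–787, 1979.

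[9] S. Morris, "Contagion," *Review of Economic Studies*, vol. 67, no. 1, pp. 57–78, 2000.

[10] A. Langtry, S. Taylor, and Y. Zhang, "Network threshold games," arXiv:2406.04540, 2024.
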